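\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newcommand{\ve}{{\bf e}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vz}{{\bf z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{The SOS Rank of Symmetric Biquadratic Forms\\ and the Hurwitz Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the sum-of-squares (SOS) rank varies over the tetrahedron of positive semi-definite monic symmetric $m\times n$ biquadratic forms, whose parameters are $(a,b,c)$. We show that the saddle surface $c=ab$ cuts the tetrahedron into two halves with very different behavior. For a positive definite form on the saddle, finding the SOS rank is the Hurwitz problem on products of sums of squares. If $m$ is at most the Hurwitz--Radon number of $n$, the SOS rank of a positive definite form is $n$ on the saddle, $n+1$ everywhere above it, and $n+m-1$ everywhere below it. We prove bounds in all dimensions, find the exact rank above the saddle for $m\le 9$, and find it on the whole tetrahedron for $m=2,3,4,8$, in each case for every $n$. In the $3\times 3$ case the three values are $4$, $5$ and $6$. Hence the conjecture of Xu, Cui and Qi that five squares suffice fails on exactly half of the volume of the tetrahedron.

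\medskip

\textbf{Keywords.} Biquadratic forms, symmetric forms, SOS rank, Hurwitz--Radon theorem, nonsingular bilinear maps.

\medskip
\textbf{AMS subject classifications.} 11E25, 14P10, 15A63, 15A69, 55R25.
\end{abstract}

\section{Introduction}

Once a positive semi-definite (PSD) polynomial is known to be a sum of squares (SOS), one wants to know how many squares it needs. For a biquadratic form $P(\vx,\vy)$ in $\vx\in\R^m$ and $\vy\in\R^n$, the least number of real bilinear forms whose squares add up to $P$ is its \textbf{SOS rank}, written $\sos(P)$.

Most recent work concerns the largest SOS rank in given dimensions. It is $n+1$ for $2\times n$ forms \cite{BPSV19,QCX26} and $2n$ for $3\times n$ forms with $n\ge3$ \cite{BDZ26}, and lower bounds in other dimensions come from sparse forms \cite{CQX26,XCQ26}. Much less is known about the rank of an individual \textbf{positive definite} form, that is, one that is positive whenever $\vx\neq0$ and $\vy\ne0$. Such a form has no zeros to constrain its decompositions. For the single form $\|\vx\|^2\|\vy\|^2$, finding the SOS rank is already the Hurwitz problem \cite{Sh00}.

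Xu, Cui and Qi \cite{XCQ25} introduced the \textbf{monic symmetric biquadratic forms}
\begin{equation}\label{eq:P}
P(\vx,\vy)=\|\vx\|^2\|\vy\|^2+a\|\vy\|^2\sum_{i\ne k}x_ix_k+b\|\vx\|^2\sum_{j\ne l}y_jy_l+c\sum_{i\ne k}\sum_{j\ne l}x_ix_ky_jy_l ,
\end{equation}
where $m,n\ge2$. They showed that the points $(a,b,c)$ giving PSD forms fill a tetrahedron $\mathcal T$, and that all these forms are SOS. They also conjectured that five squares suffice when $m=n=3$. A rank bound for symmetric and partially symmetric forms was given in \cite{QCX26}, but it equals $mn$ for positive definite forms. The origin of $\mathcal T$ is the form $\|\vx\|^2\|\vy\|^2$, so $\mathcal T$ is a family of deformations of the Hurwitz problem. This suggests the following question: \textbf{How does the SOS rank change as $(a,b,c)$ moves through the tetrahedron?}

The dividing object turns out to be the saddle surface $c=ab$. We say that $P$ lies \textbf{above} the saddle if $c>ab$, and \textbf{below} it if $c<ab$. We obtain the following results.
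\begin{enumerate}
\item For all $m,n$, we show that a positive definite form on the saddle has the same SOS rank as $\|\vx\|^2\|\vy\|^2$. Above the saddle it needs at most one more square. \textbf{Below the saddle it needs at least $m+n-1$ squares}, and at least $m+n$ under a parity condition (Theorem \ref{thm:general}).
\item We extend the \textbf{Hurwitz--Radon theorem} to the whole interior of $\mathcal T$. If $m\le\rho(n)$, the SOS rank is $n$, $n+1$ or $n+m-1$ according as $P$ lies on, above or below the saddle. We settle two neighboring families of dimensions as well (Theorem \ref{thm:HR}).
\item For every $n$, we find the SOS rank on and above the saddle when $m\le9$, and \textbf{at every point of $\mathcal T$ when $m=2,3,4,8$} (Theorem \ref{thm:small} and Proposition \ref{prop:boundary}). For $m=5,6,7$ there are six pairs $(m,\,n\bmod 8)$ for which we obtain only bounds below the saddle.
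\item We \textbf{disprove the five-square conjecture} of \cite{XCQ25} and determine all of its counterexamples (Corollary \ref{cor:33}).
\end{enumerate}

Section 2 recalls the classical results that we use, reduces \eqref{eq:P} to a one-parameter family, and constructs short decompositions. Section 3 proves the lower bounds. Section 4 combines the two to compute SOS ranks, and Section 5 records what remains open.

Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are Euclidean, and
\[
p=m-1,\qquad q=n-1,\qquad \beta=\binom{m+n-2}{m-1}.
\]
By Lucas' theorem, $\beta$ is odd exactly when no power of $2$ occurs in the binary expansions of both $p$ and $q$.

\section{Symmetric Forms and the Hurwitz Problem}

\subsection{Historical Context}

Write $m*n$ for the SOS rank of the $m\times n$ form $\|\vx\|^2\|\vy\|^2$. If $n$ is an odd multiple of $2^{4i+j}$ with $0\le j\le3$, its \textbf{Hurwitz--Radon number} is $\rho(n)=8i+2^j$. This is at most the largest power of $2$ dividing $n$. A bilinear map $f$ is \textbf{nonsingular} if $f(\vx,\vy)\neq0$ whenever $\vx\ne0$ and $\vy\ne0$. Let $m\circ n$ be the least $r$ such that
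\[
(\xi+\eta)^r=0\quad\text{in}\quad \mathbb F_2[\xi,\eta]/(\xi^m,\eta^n).
\]
We use three classical facts.
\begin{itemize}
\item[(H1)] (Hurwitz \cite{Hu23}, Radon \cite{Ra22}.) We have $m*n=n$ if and only if $m\le\rho(n)$.
\item[(H2)] (Hopf \cite{Ho41}, Stiefel \cite{St41}.) If there is a nonsingular bilinear map $\R^m\times\R^n\to\R^r$, then $r\ge m\circ n$. In particular, $m*n\ge m\circ n$.
\item[(H3)] (See \cite[Chapter 12]{Sh00}.) If $\min\{m,n\}\le9$, then $m*n=m\circ n$.
\end{itemize}
In the ring above, $(\xi+\eta)^{m+n-2}=\beta\xi^{m-1}\eta^{n-1}$. Therefore
\begin{equation}\label{eq:circ}
\max\{m,n\}\le m\circ n\le m+n-1,\qquad m\circ n=m+n-1\iff\beta\text{ is odd}.
\end{equation}

\subsection{A One-Parameter Normal Form}

As in \cite{QCX26}, we split off the all-ones direction. Choose orthonormal coordinates $\vx=(s,\vu)\in\R\times\R^p$ and $\vy=(t,\vv)\in\R\times\R^q$ with $s=m^{-1/2}\sum_i x_i$ and $t=n^{-1/2}\sum_j y_j$. For $\kappa\ge0$, put
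\[
Q_\kappa(\vx,\vy)=\|\vx\|^2\|\vy\|^2+(\kappa-1)s^2t^2,\qquad r_\kappa(m,n)=\sos(Q_\kappa).
\]
Then $r_\kappa(m,n)=r_\kappa(n,m)$ and $r_1(m,n)=m*n$.

\begin{Prop}\label{prop:normal}
In these coordinates,
\begin{equation}\label{eq:diag}
P=\lambda_1s^2t^2+\lambda_2\|\vu\|^2\|\vv\|^2+\lambda_3\|\vu\|^2t^2+\lambda_4s^2\|\vv\|^2,
\end{equation}
where
\[
\begin{aligned}
\lambda_1&=1+pa+qb+pqc, &\qquad \lambda_2&=1-a-b+c,\\
\lambda_3&=1-a+q(b-c), & \lambda_4&=1-b+p(a-c).
\end{aligned}
\]
Moreover,
\begin{equation}\label{eq:det}
\lambda_1\lambda_2-\lambda_3\lambda_4=mn(c-ab).
\end{equation}
If $\lambda_1\ge0$ and $\lambda_2,\lambda_3,\lambda_4>0$, then $\sos(P)=r_\kappa(m,n)$ with $\kappa=\lambda_1\lambda_2/(\lambda_3\lambda_4)$, and $\kappa-1$ has the sign of $c-ab$.
\end{Prop}

\begin{proof}
Substituting $\sum_{i\ne k}x_ix_k=ps^2-\|\vu\|^2$ and $\sum_{j\ne l}y_jy_l=qt^2-\|\vv\|^2$ into \eqref{eq:P} gives \eqref{eq:diag}. Taking determinants in
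\[
\begin{pmatrix}\lambda_1&\lambda_4\\ \lambda_3&\lambda_2\end{pmatrix}
=\begin{pmatrix}1&p\\1&-1\end{pmatrix}
\begin{pmatrix}1&b\\a&c\end{pmatrix}
\begin{pmatrix}1&1\\q&-1\end{pmatrix}
\]
gives \eqref{eq:det}. Finally, replacing $s$, $\vu$, $t$ by $s/\sqrt{\lambda_4}$, $\vu/\sqrt{\lambda_2}$, $t\sqrt{\lambda_2/\lambda_3}$ turns $P$ into $Q_\kappa$ and preserves the SOS rank.
\end{proof}

The inequalities $\lambda_i\ge0$ are those found for $\mathcal T$ in \cite{XCQ25}. The form $P$ is positive definite exactly when all four are strict.

\subsection{Upper Bounds}

For the purposes of induction, we allow $m=1$ or $n=1$ in upper bounds for $r_\kappa(m,n)$. Counting monomials gives $r_\kappa(m,1)\le m$ and $r_0(m,1)\le m-1$. Part (b) below extends a splitting of $2\times2$ diagonal forms used in \cite{XCQ26}.

\begin{Prop}\label{prop:upper}
Let $\kappa\ge0$.
\begin{enumerate}
\item[(a)] If $m\le\rho(N)$, then $r_\kappa(m,n+N)\le r_\kappa(m,n)+N$.
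\item[(b)] If $\kappa\ge1$, then $r_\kappa(m,n)\le (m*n)+1$.
\item[(c)] If $\kappa\le1$, then $r_\kappa(m,n)\le (m*n)+\min\{m,n\}-1$.
\item[(d)] If $\min\{m,n\}\le9$ and $\beta$ is odd, then $r_\kappa(m,n)\le m+n-1$ and $r_0(m,n)\le m+n-2$.
\end{enumerate}
\end{Prop}

\begin{proof}
Appending variables $\vy'\in\R^N$ adds $\|\vx\|^2\|\vy'\|^2$ to $Q_\kappa$, so (a) follows from (H1). Part (b) is clear from the definition of $Q_\kappa$. For (c), we may assume $m\le n$, and we use
\[
Q_\kappa=\|\vx\|^2\bigl(\kappa t^2+\|\vv\|^2\bigr)+(1-\kappa)t^2\|\vu\|^2 .
\]

We prove (d) by induction on $m+n$. It holds if $m=1$ or $n=1$. Otherwise, let $2^j$ be the largest power of $2$ in the binary expansion of $p$ or $q$. It occurs in only one of them, say in $q$. Then $m\le2^j<n$, so $m\le9$. Since $\rho(2^j)=2^j$ for $j\le3$ and $\rho(2^j)\ge9$ for $j\ge4$, we get $m\le\rho(2^j)$. The pair $(m,n-2^j)$ again satisfies the hypotheses, and (a) completes the induction.
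\end{proof}

\subsection{The Structure of a Decomposition}

A decomposition of $Q_\kappa$ into $r$ squares is a bilinear map $f:\R^m\times\R^n\to\R^r$ with $\|f\|^2=Q_\kappa$. Polarizing in both arguments gives
\begin{equation}\label{eq:polar}
\ip{f(\vx,\vy)}{f(\vx',\vy')}+\ip{f(\vx,\vy')}{f(\vx',\vy)}
=2\ip{\vx}{\vx'}\ip{\vy}{\vy'}+2(\kappa-1)ss'tt'.
\end{equation}
Let $\ve=(1,0)$ in either space, and identify $\vu$ with $(0,\vu)$ and $\vv$ with $(0,\vv)$. The maps
\[
A\vu=f(\vu,\ve),\qquad B\vv=f(\ve,\vv)
\]
are linear isometric embeddings. By \eqref{eq:polar},
\begin{equation}\label{eq:orth}
f(\ve,\ve)\perp A\vu,\,B\vv,\qquad f(\vu,\vv)\perp A\vu,\,B\vv,\qquad
\ip{A\vu}{B\vv}=-\ip{f(\ve,\ve)}{f(\vu,\vv)} .
\end{equation}

Call a unit vector $\vz\in\R^r$ an \textbf{axis} of $f$ if it is orthogonal to $\im A+\im B$ and $f(\ve,\ve)=\sqrt\kappa\,\vz$. For $\kappa>0$ there is exactly one axis. Given an axis, write
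\[
f(\vu,\vv)=-h(\vu,\vv)\vz+g(\vu,\vv),\qquad g(\vu,\vv)\perp\vz,
\]
where $h$ is a bilinear form on $\R^p\times\R^q$. Let $F$ be the orthogonal projection of $f$ to $\vz^\perp$, so that
\[
F(\vx,\vy)=tA\vu+sB\vv+g(\vu,\vv).
\]
The relations \eqref{eq:orth} become
\begin{equation}\label{eq:gh}
g(\vu,\vv)\perp A\vu,\,B\vv,\qquad \ip{A\vu}{B\vv}=\sqrt\kappa\,h(\vu,\vv).
\end{equation}
Consequently,
\begin{equation}\label{eq:F}
\|F(\vx,\vy)\|^2=\|tA\vu+sB\vv\|^2+\|g(\vu,\vv)\|^2,\qquad
\|g(\vu,\vv)\|^2=\|\vu\|^2\|\vv\|^2-h(\vu,\vv)^2 .
\end{equation}

\section{Lower Bounds on the Two Sides of the Saddle}

In this section $m,n\ge2$. We study the zeros of $F$, that is, the points that $f$ sends to its axis. For $\kappa=1$, the idea of examining the preimage of one direction, and the derivative along it, goes back to the hidden bilinear maps of Lam \cite{La85} and Yiu \cite{Yi86}.

\subsection{The Case $\kappa>1$}

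\begin{Thm}\label{thm:above}
If $\kappa>1$, then $r_\kappa(m,n)\ge\min\{(m\circ n)+1,\ m+n-1\}$.
\end{Thm}

\begin{proof}
Let $f$ be a decomposition into $r$ squares. By \eqref{eq:gh}, $|h(\vu,\vv)|\le\kappa^{-1/2}\|\vu\|\|\vv\|$. Suppose that $F(\vx,\vy)=0$ with $\vx\neq0$ and $\vy\ne0$. Then \eqref{eq:F} shows that $tA\vu+sB\vv=0$, and that $\vu=0$ or $\vv=0$. If $\vu=0$, then $s\ne0$ and hence $\vv=0$. In the same way, $\vv=0$ implies $\vu=0$. Thus $\vu$ and $\vv$ both vanish.

It follows that the restrictions of $F$ to $\{t=0\}=\R^m\times\R^{n-1}$ and to $\{s=0\}=\R^{m-1}\times\R^n$ are nonsingular. They take values in a space of dimension $r-1$. By (H2), in $\mathbb F_2[\xi,\eta]$ we have
\[
(\xi+\eta)^{r-1}\in(\xi^m,\eta^{n-1})\cap(\xi^{m-1},\eta^n)=(\xi^m,\eta^n,\xi^{m-1}\eta^{n-1}).
\]
If $r<m+n-1$, the last generator has degree greater than $r-1$. Then $(\xi+\eta)^{r-1}\in(\xi^m,\eta^n)$, and so $r-1\ge m\circ n$.
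\end{proof}

\subsection{The Case $\kappa<1$}

\begin{Prop}\label{prop:below}
If $0<\kappa<1$, then $r_\kappa(m,n)\ge m+n-1$. Also, $r_0(m,n)\ge m+n-2$.
\end{Prop}

\begin{proof}
Let $0\le\kappa<1$. The last relation in \eqref{eq:orth} gives $|\ip{A\vu}{B\vv}|\le\sqrt\kappa\,\|\vu\|\|\vv\|$. Since $A$ and $B$ are isometric, their images meet only in $0$. Hence
\[
E=\im A\oplus\im B
\]
has dimension $m+n-2$. If $\kappa>0$, then $f(\ve,\ve)$ is a nonzero vector orthogonal to $E$.
\end{proof}

\subsection{A Parity Obstruction}

We next ask when $m+n-1$ squares can suffice. In the three lemmas below, $0\le\kappa<1$ and $f$ is a decomposition with values in $\R^{m+n-1}$. Then $E$ is a hyperplane, and a suitable unit normal $\vz$ of $E$ is an axis, even when $\kappa=0$.

By \eqref{eq:F}, the singular values of $h$ are at most $1$. Let $k\ge0$ be the number of them that equal $1$. The singular value decomposition gives a $k$-dimensional subspace $U\subseteq\R^p$ and an isometric embedding $\phi:U\to\R^q$ such that
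\begin{equation}\label{eq:svd1}
h(\vu,\vv')=\ip{\phi\vu}{\vv'},\qquad h(\vu',\phi\vu)=\ip{\vu'}{\vu}
\end{equation}
for all $\vu\in U$, $\vu'\in\R^p$, $\vv'\in\R^q$, and
\begin{equation}\label{eq:svd2}
2h(\vu',\vv')=\|\vu'\|^2+\|\vv'\|^2\iff \vu'\in U\text{ and }\vv'=\phi\vu'.
\end{equation}

Let $\vu\in U$ be a unit vector and let $\vv=\phi\vu$. Then $g(\vu,\vv)=0$ and $f(\vu,\vv)=-\vz$. Put
\[
D_\vu=\vu^\perp\oplus\vv^\perp\subseteq\R^p\oplus\R^q,\qquad E_\vu=A(\vu^\perp)\oplus B(\vv^\perp)\subseteq E .
\]
By \eqref{eq:gh}, \eqref{eq:svd1} and a dimension count, $E_\vu$ is the orthogonal complement in $E$ of the plane spanned by $A\vu$ and $B\vv$. For $s,t\in\R$, define a linear map on $D_\vu$ by
\begin{equation}\label{eq:J}
\begin{aligned}
J_\vu(s,t)(\vu',\vv')&=f(s\ve+\vu,\vv')+f(\vu',t\ve+\vv)\\
&=tA\vu'+sB\vv'+g(\vu,\vv')+g(\vu',\vv).
\end{aligned}
\end{equation}
The second equality holds because $h(\vu,\vv')=h(\vu',\vv)=0$.

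\begin{Lem}\label{lem:J}
The map $J_\vu(s,t)$ sends $D_\vu$ into $E_\vu$, and it is an isomorphism between these spaces whenever $st\ne0$. The kernel of $J_\vu(0,0)$ is
\[
K_\vu=\{(\vu',\phi\vu'):\vu'\in U,\ \vu'\perp\vu\}.
\]
\end{Lem}

\begin{proof}
By \eqref{eq:gh}, $g(\vu,\vv')\perp A\vu$. Polarizing \eqref{eq:gh} in the second argument gives
\[
\ip{g(\vu,\vv')}{B\vv}=-\ip{g(\vu,\vv)}{B\vv'}=0.
\]
Hence $g(\vu,\vv')\in E_\vu$, and likewise $g(\vu',\vv)\in E_\vu$. This proves the first claim.

Put $\vx=s\ve+\vu$ and $\vy=t\ve+\vv$. Since $\vx\perp\vu'$, identity \eqref{eq:polar} yields
\begin{equation}\label{eq:Jnorm}
\|J_\vu(s,t)(\vu',\vv')\|^2=\|\vx\|^2\|\vv'\|^2+\|\vu'\|^2\|\vy\|^2-2\ip{f(\vx,\vy)}{f(\vu',\vv')} .
\end{equation}
By the Cauchy--Schwarz inequality, this is at least
\[
\bigl(\|\vx\|\|\vv'\|-\|\vu'\|\|\vy\|\bigr)^2+2\bigl(\|\vx\|\|\vy\|-\|f(\vx,\vy)\|\bigr)\|\vu'\|\|\vv'\| .
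\]
If $st\ne0$, then $\|f(\vx,\vy)\|<\|\vx\|\|\vy\|$ because $\kappa<1$. The last expression is then positive unless $\vu'$ and $\vv'$ both vanish. So $J_\vu(s,t)$ is injective, and $\dim D_\vu=\dim E_\vu$.

If $s=t=0$, the right side of \eqref{eq:Jnorm} is $\|\vu'\|^2+\|\vv'\|^2-2h(\vu',\vv')$. Now \eqref{eq:svd2} gives the kernel.
\end{proof}

\begin{Lem}\label{lem:even}
If $n$ is odd, then $k$ is even.
\end{Lem}

\begin{proof}
Suppose that $n$ and $k$ are odd, and let $\vu$ range over the unit sphere $S^{k-1}$ of $U$. Identify $D_\vu$ with $E_\vu$ by $(\vu',\vv')\mapsto A\vu'+B\vv'$. Then \eqref{eq:J} reads
\[
J_\vu(s,t)=\diag(tI_{m-2},\,sI_{n-2})+J_\vu(0,0).
\]
For $\tau>0$, put $J_\vu^\pm=J_\vu(\pm\tau,\tau)$. By Lemma \ref{lem:J}, the sign of $\det J_\vu^\pm$ does not depend on $\tau$. Letting $\tau\to\infty$ shows that this sign is $(\pm1)^{n-2}$. Since $n$ is odd,
\begin{equation}\label{eq:neg}
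\det\bigl((J_\vu^+)^{-1}J_\vu^-\bigr)<0\qquad\text{for all }\tau>0 .
\end{equation}

The map $J_\vu(0,0)$ has constant rank. So we have orthogonal splittings
\[
D_\vu=K_\vu\oplus K_\vu^\perp,\qquad E_\vu=C_\vu\oplus\im J_\vu(0,0)
\]
that vary continuously with $\vu$. Let $G_\vu^\pm:K_\vu^\perp\to\im J_\vu(0,0)$ be the corresponding blocks of $J_\vu^\pm$. As $\tau\to0$, both tend to the same isomorphism, uniformly on the compact sphere. Fix $\tau>0$ so small that, for every $\vu$, both blocks are invertible and $\det((G_\vu^+)^{-1}G_\vu^-)>0$.

The Schur complements $H_\vu^\pm:K_\vu\to C_\vu$ of these blocks are continuous in $\vu$. They are invertible because $J_\vu^\pm$ are, and
\[
\det\bigl((J_\vu^+)^{-1}J_\vu^-\bigr)=\det\bigl((G_\vu^+)^{-1}G_\vu^-\bigr)\,\det\bigl((H_\vu^+)^{-1}H_\vu^-\bigr).
\]
By \eqref{eq:neg}, the last factor is negative for every $\vu$.

If $k=1$, then $K_\vu=0$ and the last factor equals $1$, a contradiction. If $k\ge3$, the spaces $K_\vu$ form a bundle isomorphic to the tangent bundle of $S^{k-1}$, and $(H_\vu^+)^{-1}H_\vu^-$ is an automorphism of this bundle that reverses the orientation of each fiber. The Euler class of the bundle then equals its own negative \cite[Section 9]{MS74}. This is impossible, because its Euler number is $\chi(S^{k-1})=2$.
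\end{proof}

The next lemma uses the clean intersection formula \cite[Section 3]{Qu71} in the following mod $2$ form, where ${\rm w}_i$ denotes the $i$th Stiefel--Whitney class. Let $\sigma$ be a smooth section of a real vector bundle $\mathcal E$ of rank $\ell$ over a closed $\ell$-manifold $M$. Suppose that its zero set is a disjoint union of closed connected submanifolds $Z_i$, and that $\ker d\sigma=TZ_i$ along each $Z_i$. Let $\mathcal C_i$ be the cokernel of $d\sigma:TM|_{Z_i}\to\mathcal E|_{Z_i}$. Then
\begin{equation}\label{eq:clean}
{\rm w}_\ell(\mathcal E)[M]=\sum_i {\rm w}_{\dim Z_i}(\mathcal C_i)[Z_i]\quad\text{in }\mathbb F_2 .
\end{equation}

\begin{Lem}\label{lem:count}
We have
\[
\beta\equiv1+\binom{m+n-2}{k-1}\pmod 2,
\]
where the last binomial coefficient is $0$ if $k=0$.
\end{Lem}

\begin{proof}
Let $M=\RP^{p}\times\RP^{q}$, and let $L_1,L_2$ be the tautological line bundles of the two factors, with first Stiefel--Whitney classes $\xi,\eta$. On pairs of unit vectors, $F$ is odd in each argument and takes values in $E$. It therefore defines a section of $\mathcal E=L_1\otimes L_2\otimes E$. This bundle has rank $p+q$, and
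\[
{\rm w}_{p+q}(\mathcal E)[M]=(\xi+\eta)^{p+q}[M]=\beta\bmod2 .
\]

Since $\im A\cap\im B=0$, equation \eqref{eq:F} shows that $F(\vx,\vy)=0$ if and only if
\[
t\vu=0,\qquad s\vv=0,\qquad |h(\vu,\vv)|=\|\vu\|\|\vv\|.
\]
If $\vu=0$, then $s\ne0$ and $\vv=0$. If $\vu\neq0$, then $t=0$, so $\vv\ne0$ and $s=0$. By \eqref{eq:svd2}, the zero set thus consists of the point $([\ve],[\ve])$ and
\[
Z=\{([\vu],[\phi\vu]):\vu\in U,\ \|\vu\|=1\}\cong\RP^{k-1},
\]
which is empty if $k=0$.

At $(\ve,\ve)$, the derivative of $F$ is $(\vu',\vv')\mapsto A\vu'+B\vv'$. This is an isomorphism onto $E$, so the point contributes $1$ to \eqref{eq:clean}.

At $(\vu,\vv)=(\vu,\phi\vu)$, the derivative sends a tangent vector $((s,\vu'),(t,\vv'))$, where $(\vu',\vv')\in D_\vu$, to
\[
tA\vu+sB\vv+J_\vu(0,0)(\vu',\vv').
\]
By Lemma \ref{lem:J}, this vanishes exactly when $s=t=0$ and $(\vu',\vv')\in K_\vu$. These conditions describe the tangent space of $Z$, so \eqref{eq:clean} applies.

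Both $L_1$ and $L_2$ restrict to the tautological line bundle of $Z$. Call its class $\zeta$. Then $\mathcal E|_Z$ is trivial, and the cokernel bundle $\mathcal C$ has total class
\[
{\rm w}(\mathcal C)=\frac{{\rm w}(\mathcal E|_Z)\,{\rm w}(TZ)}{{\rm w}(TM|_Z)}=\frac{(1+\zeta)^k}{(1+\zeta)^{m+n}}=(1+\zeta)^{-(m+n-k)} .
\]
The coefficient of $\zeta^{k-1}$ is $\binom{m+n-2}{k-1}$ modulo $2$, and this is the contribution of $Z$.
\end{proof}

\begin{Thm}\label{thm:parity}
Suppose that $\beta$ is even.
\begin{enumerate}
\item[(a)] We have $r_0(m,n)\ge m+n-1$.
\item[(b)] If $m$ and $n$ are odd, then $r_\kappa(m,n)\ge m+n$ for all $0\le\kappa<1$.
\end{enumerate}
\end{Thm}

\begin{proof}
Suppose that (a) fails. Then $Q_0$ has a decomposition with values in $\R^{m+n-2}$, and this space must equal $E$. Append a zero coordinate. For the resulting map, $h=0$ and $k=0$. Lemma \ref{lem:count} says that $\beta$ is odd, a contradiction.

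Suppose that (b) fails. Then $Q_\kappa$ has a decomposition with values in $\R^{m+n-1}$. By Lemma \ref{lem:even}, $k$ is even. Since $m+n-2$ is even and $k-1$ is odd, $\binom{m+n-2}{k-1}$ is even. Again Lemma \ref{lem:count} says that $\beta$ is odd.
\end{proof}

\section{The SOS Rank on the Tetrahedron}

\subsection{Bounds in All Dimensions}

\begin{Thm}\label{thm:general}
Let $m,n\ge2$, and let the form $P$ in \eqref{eq:P} be positive definite.
\begin{enumerate}
\item[(i)] If $c=ab$, then $\sos(P)=m*n$.
\item[(ii)] If $c>ab$, then $\min\{(m\circ n)+1,\ m+n-1\}\le\sos(P)\le (m*n)+1$.
\item[(iii)] If $c<ab$, then $m+n-1\le\sos(P)\le (m*n)+\min\{m,n\}-1$.
\item[(iv)] If $c<ab$, both $m$ and $n$ are odd, and $\beta$ is even, then $\sos(P)\ge m+n$.
\end{enumerate}
\end{Thm}

\begin{proof}
By Proposition \ref{prop:normal}, $\sos(P)=r_\kappa(m,n)$, where $\kappa>0$ and $\kappa-1$ has the sign of $c-ab$. This gives (i). The upper bounds are Proposition \ref{prop:upper}(b) and (c). The lower bounds are Theorem \ref{thm:above}, Proposition \ref{prop:below} and Theorem \ref{thm:parity}(b).
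\end{proof}

\subsection{A Hurwitz--Radon Theorem for Symmetric Forms}

We now obtain exact values in three families of dimensions. In each of them, $m$ can be arbitrarily large.

\begin{Thm}\label{thm:HR}
Let $m,n\ge2$, and let the form $P$ in \eqref{eq:P} be positive definite. Under each hypothesis in the first column, $\sos(P)$ is given by the following table.
\[
\begin{array}{l|ccc}
 & c<ab & c=ab & c>ab\\ \hline
m\le\rho(n) & n+m-1 & n & n+1\\
m\le\rho(n+1),\ m\text{ odd} & n+m & n+1 & n+2\\
m\le\rho(n-1) & n+m-1 & n+m-1 & n+m-1
\end{array}
\]
\end{Thm}

\begin{proof}
If $m\le\rho(n)$, then $m*n=m\circ n=n$ by (H1), (H2) and \eqref{eq:circ}. The upper and lower bounds in Theorem \ref{thm:general} coincide and give the first row.

Let $m\le\rho(n+1)$ with $m$ odd. Then $n+1$ is divisible by some $2^j\ge m\ge3$, so $n$ is odd. The monomial $\xi\eta^{n-1}$ occurs in $(\xi+\eta)^n$, and hence
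\[
n+1\le m\circ n\le m*n\le m*(n+1)=n+1 .
\]
The binary expansion of $q$ contains $2,4,\dots,2^{j-1}$, while $p$ is even and $2\le p<2^j$. Thus $\beta$ is even. Theorem \ref{thm:general} now gives the second row.

Let $m\le\rho(n-1)$. Then $q$ is divisible by a power of $2$ greater than $p$. So $\beta$ is odd and $m\circ n=m+n-1$. Theorem \ref{thm:general} and (H2) give $\sos(P)\ge m+n-1$ in all three cases. Conversely, Proposition \ref{prop:upper}(a) gives $r_\kappa(m,n)\le r_\kappa(m,1)+n-1\le m+n-1$.
\end{proof}

\subsection{The Case $m\le9$}

\begin{Thm}\label{thm:small}
Let $2\le m\le9$ and $n\ge2$, and let the form $P$ in \eqref{eq:P} be positive definite.
\begin{enumerate}
\item[(i)] If $c=ab$, then $\sos(P)=m\circ n$.
\item[(ii)] If $c>ab$, then $\sos(P)=\min\{(m\circ n)+1,\ m+n-1\}$.
\item[(iii)] Let $c<ab$ and $m\le8$. Choose $n_0\in\{1,\dots,8\}$ with $n\equiv n_0\pmod 8$. Then
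\[
\sos(P)=m+n-1+d,
\]
where $d=0$ unless $(m,n_0)$ or $(n_0,m)$ is listed below:
\[
\begin{array}{c|c|c|c}
(3,3),\ (3,7),\ (5,7),\ (7,7) & (5,5) & (5,6),\ (6,6) & (6,7)\\ \hline
d=1 & 1\le d\le3 & 0\le d\le2 & 0\le d\le1
\end{array}
\]
\end{enumerate}
\end{Thm}

\begin{proof}
Part (i) follows from Theorem \ref{thm:general}(i) and (H3). For (ii), we need only the upper bound. If $\beta$ is even, the minimum equals $(m\circ n)+1=(m*n)+1$ by \eqref{eq:circ} and (H3), and Theorem \ref{thm:general}(ii) applies. If $\beta$ is odd, the minimum equals $m+n-1$, and Proposition \ref{prop:upper}(d) applies.

For the upper bounds in (iii), fix $0\le\kappa<1$ and put $d(m,n)=r_\kappa(m,n)-(m+n-1)$. This function is symmetric, and $d(m,1)\le0$. Proposition \ref{prop:upper}(a) gives
\begin{equation}\label{eq:reduce}
d(m,n+N)\le d(m,n)\qquad\text{if } N\in\{2,4,8\}\text{ and }m\le N.
\end{equation}
So it suffices to treat $2\le m\le n\le8$. Let $N\in\{2,4,8\}$ be least with $N\ge n$. Then $m*n\le N$, and Proposition \ref{prop:upper}(c) gives $d(m,n)\le N-n$. This is the claimed bound when $n\in\{2,4,8\}$, when $m=n=3$, and when $5\le m\le n\le7$. The remaining pairs follow from \eqref{eq:reduce}. Indeed, $d(2,3)\le d(2,1)\le0$. For $m\le4$ and $5\le n\le7$ we have $d(m,n)\le d(m,n-4)$, which is at most $1$ for $(m,n)=(3,7)$ and at most $0$ otherwise.

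The bound $d\ge0$ is Theorem \ref{thm:general}(iii). For the pairs in the first two columns of the table, $m$ and $n$ are odd, and the binary expansions of $p$ and $q$ share $2$ or $4$. So $\beta$ is even, and $d\ge1$ by Theorem \ref{thm:general}(iv).
\end{proof}

\subsection{The Boundary of the Tetrahedron}

Let $\delta_i=1$ if $\lambda_i>0$, and let $\delta_i=0$ if $\lambda_i=0$. The three cases below cover the boundary of $\mathcal T$.

\begin{Prop}\label{prop:boundary}
Let $m,n\ge2$, and let the form $P$ in \eqref{eq:P} be PSD.
\begin{enumerate}
\item[(a)] If $\lambda_2=0$, then $\sos(P)=\delta_1+p\delta_3+q\delta_4$.
\item[(b)] If $\lambda_2>0$ and $\lambda_3\lambda_4=0$, then $\sos(P)=\delta_1+\bigl((p+\delta_4)*(q+\delta_3)\bigr)$.
\item[(c)] If $\lambda_1=0$ and $\lambda_2\lambda_3\lambda_4>0$, then $\sos(P)=r_0(m,n)$. For $m\le8$, this number is $m+n-2$ if $\beta$ is odd, and it satisfies the conclusion of Theorem \ref{thm:small}(iii) if $\beta$ is even.
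\end{enumerate}
\end{Prop}

\begin{proof}
Let $\|f\|^2=P$, and define $A$ and $B$ as before. The form \eqref{eq:diag} is even in $s$ and in $t$, so comparing coefficients shows that \eqref{eq:orth} still holds.

In case (a), $f(\vu,\vv)=0$. Hence $\R f(\ve,\ve)$, $\im A$ and $\im B$ are mutually orthogonal, and their dimensions are $\delta_1$, $p\delta_3$ and $q\delta_4$. This gives the lower bound, and \eqref{eq:diag} attains it.

In case (b), $A=0$ or $B=0$. Hence $f(\ve,\ve)$ is orthogonal to all the vectors $A\vu$, $B\vv$ and $f(\vu,\vv)$. It follows that $\sos(P)=\delta_1+\sos(P-\lambda_1s^2t^2)$. The last form is the product of a PSD quadratic form of rank $p+\delta_4$ in $\vx$ and one of rank $q+\delta_3$ in $\vy$.

In case (c), Proposition \ref{prop:normal} applies with $\kappa=0$. If $\beta$ is odd, use Propositions \ref{prop:upper}(d) and \ref{prop:below}. If $\beta$ is even, the lower bounds come from Theorem \ref{thm:parity}, and the upper bounds in the proof of Theorem \ref{thm:small}(iii) include $\kappa=0$.
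\end{proof}

Thus, for $m=2,3,4,8$ and every $n$, the SOS rank is known at every point of $\mathcal T$.

\begin{Cor}\label{cor:max}
Let $m\in\{2,3,4,8\}$ and $n\ge2$. The largest SOS rank on $\mathcal T$ is $m+n$ if $m=3$ and $n\equiv3\pmod4$, and it is $m+n-1$ otherwise.
\end{Cor}

\begin{proof}
These values are attained by Theorem \ref{thm:small}(iii), and they are not exceeded in Proposition \ref{prop:boundary}(c). By (H3) and \eqref{eq:circ}, all other values in those two results are at most $m+n-1$.
\end{proof}

In particular, PSD symmetric $3\times n$ forms need at most $n+3$ squares, while general SOS $3\times n$ forms can need $2n$ \cite{BDZ26}.

\subsection{The $3\times3$ Case and the Five-Square Conjecture}

\begin{Cor}\label{cor:33}
Let $m=n=3$. A positive definite form \eqref{eq:P} has SOS rank $4$ if $c=ab$, rank $5$ if $c>ab$, and rank $6$ if $c<ab$. A PSD form \eqref{eq:P} needs more than five squares if and only if
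\[
a+b-1<c<ab .
\]
These forms occupy exactly half of the volume of $\mathcal T$.
\end{Cor}

\begin{proof}
The first claim is the second row of Theorem \ref{thm:HR}. On the boundary, the rank is at most $5$ in cases (a) and (b) of Proposition \ref{prop:boundary}, and it is $6$ in case (c). So the rank exceeds $5$ exactly when $\lambda_2>0$ and $\lambda_1\lambda_2<\lambda_3\lambda_4$. By \eqref{eq:det}, this is the stated condition.

For any $m,n$, the numbers
\[
(\mu_1,\mu_2,\mu_3,\mu_4)=\frac1{mn}(\lambda_1,\ pq\lambda_2,\ p\lambda_3,\ q\lambda_4)
\]
add up to $1$, so they are the barycentric coordinates of $\mathcal T$. By \eqref{eq:det}, $c-ab$ has the sign of $\mu_1\mu_2-\mu_3\mu_4$. Exchanging $(\mu_1,\mu_2)$ with $(\mu_3,\mu_4)$ preserves volume and reverses this sign.
\end{proof}

For example, the $3\times3$ form
\[
\|\vx\|^2\|\vy\|^2-\tfrac12(x_1x_2+x_1x_3+x_2x_3)(y_1y_2+y_1y_3+y_2y_3)
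\]
has $(a,b,c)=(0,0,-\tfrac18)$ and $(\lambda_1,\lambda_2,\lambda_3,\lambda_4)=(\tfrac12,\tfrac78,\tfrac54,\tfrac54)$. It is positive definite and has SOS rank $6$.

\subsection{Other Special Cases}

The table lists the SOS ranks of positive definite symmetric forms in several small dimensions, including the $4\times3$ and $4\times4$ cases singled out in \cite{XCQ25}. All entries follow from Theorem \ref{thm:HR}, after exchanging $\vx$ and $\vy$ in the $4\times3$ case.
\[
\begin{array}{c|cccccccc}
m\times n&2\times2&3\times3&4\times3&4\times4&4\times5&7\times7&8\times8&9\times16\\ \hline
c>ab&3&5&5&5&8&9&9&17\\
c=ab&2&4&4&4&8&8&8&16\\
c<ab&3&6&6&7&8&14&15&24
\end{array}
\]

\section{Further Remarks}

Our results show that the classical sums-of-squares identities are stable under symmetric perturbation in one direction only. Take $m=n=8$ and $a=b=0$. At $c=0$ we have the eight-square identity of the octonions. For $0<c<\frac17$ the SOS rank is $9$, but for $-\frac1{49}<c<0$ it is $15$, however small $|c|$ is. This jump is caused by positivity. With complex coefficients, $(m*n)+1$ squares represent $Q_\kappa$ for every $\kappa$.

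Two questions remain open. First, we have not determined the rank below the saddle when $(m,\,n\bmod8)$ is one of
\[
(5,5),\quad(5,6),\quad(6,5),\quad(6,6),\quad(6,7),\quad(7,6).
\]
The smallest case is $5\times5$, where the rank is $10$, $11$ or $12$.

Second, a formula for all $m,n$ would solve the Hurwitz problem, by Theorem \ref{thm:general}(i). A weaker statement may be within reach. Wherever we have found the SOS rank of a positive definite symmetric form, it depends only on $m$, $n$ and the sign of $c-ab$. We do not know whether this holds in all dimensions.

\end{document}
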